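# Particle Computation with One Obstacle: Optimal Control of Labeled Swarms Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of very small robots can be steered by a global field that slides every robot in the same direction until it is blocked. Becker, Demaine, Fekete, and McLurkin proved that finding a shortest control sequence between two labeled configurations is PSPACE-complete. Their proof, like later hardness proofs for unit-size robots, encodes the instance in the workspace.

We show that the problem is PSPACE-complete in a square box in which only one cell, a corner, is blocked. This holds both for pairwise distinct labels and for two colors. For some fixed $\varepsilon>0$, it is also PSPACE-hard to approximate the optimal length for $N$ robots within a factor of $2^{N^\varepsilon}$, even if the target is known to be reachable. In an empty box, by contrast, the optimal length can be computed in polynomial time.

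## I. Introduction

Robots at the micro- and nanoscale have little room for motors or processors, so they are often driven by an external field that acts on all of them at once. Obstacles are then needed to make different robots do different things. A well-designed workspace can permute a swarm or evaluate a formula, and the same flexibility makes optimal control PSPACE-complete [1].

This paper asks the following question: *How many obstacles does it take to make optimal control of a labeled swarm intractable?* The answer is one. We prove PSPACE-completeness in a square box with a single blocked corner cell. This workspace is a simple polygon with six vertices, and its side length is its only parameter. The instance is stored in the outline of the swarm.

### A. Problem Definition

We use the motion model of [1], now called the *full tilt* model, in the following setting, which we call **OneObstacle**.

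1. The workspace is an $S\times S$ grid enclosed by four walls. Its top right cell is an obstacle, and all other cells are free.
2. There are $N$ unit-square robots in distinct free cells, each with a label. We consider two variants: all labels are distinct, or there are two labels (*colors*).
3. A *move* is one of $u,r,d,l$. It sends all robots up, right, down, or left until they are stopped by a wall, the obstacle, or a stopped robot.
4. The input is an initial and a target configuration, listed cell by cell, and a bound $L$ in binary. The question is whether at most $L$ moves transform the first configuration into the second.

Section II reviews earlier work. Section III designs a swarm that carries out two prescribed permutations on some of its own robots. Section IV uses this swarm to prove PSPACE-completeness and hardness of approximation (Theorem 8), and treats the empty box. Section V lists open questions.

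## II. Related Work

*1) Designed workspaces.* Becker et al. proved NP-hardness of motion planning under global control [2]. The PSPACE-completeness of finding shortest sequences followed in [1]; see also [3]. That proof builds two permutations from a number of obstacles linear in $N$ and applies a theorem of Jerrum [4].

Balanza-Martinez et al. [5] showed that even the existence of a solution is PSPACE-complete to decide. For workspaces without holes, Fekete et al. proved NP-hardness [6] and, recently, PSPACE-completeness [7]. These results imply hardness of optimization, but their workspaces have a number of corners that grows with the instance. For optimization we reduce this number to six. We make no claim about the existence problem in our workspace, since all our instances are solvable.

*2) Empty boxes.* If dominoes are allowed as well as unit squares, relocation is PSPACE-complete in a rectangle, because jammed dominoes can act as walls [8]. Unit squares in a rectangle behave much more simply. Akitaya et al. [9] studied this case, in which the swarm collects in a corner and each further turn around the box applies one fixed permutation. Their picture is our starting point.

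*3) Tools.* As in [1], we reduce from Jerrum's problem. We count steps with cycles of distinct prime lengths, as the absolute encoder of [1] does. Switching a permutation on and off with a commutator is a standard device, familiar from Barrington's theorem [10].

## III. Permutations with One Obstacle

We first describe how the obstacle changes the shape of a swarm. We then design a swarm, determine the shapes it can take, and follow its robots.

### A. Moving a Swarm Around the Box

Every row and column of the workspace is a single segment. Hence *of two consecutive moves along the same axis, the first can be omitted*.

The most recent horizontal and vertical moves determine a corner SW, NW, NE, or SE, called the *frame*. The initial frame is SW. We measure coordinates $(x,y)$ from the current frame, whose corner cell is $(1,1)$.

A *diagram* $\lambda$ is a set of cells $\{(x,y):1\le x\le\lambda_y\}$ with row lengths $\lambda_1\ge\lambda_2\ge\cdots$. Its column heights are written $\lambda'_x$. A row or column is *full* if it has $S$ cells. A *round* is one of the sequences

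$$\mathrm{CCW}=\langle r,u,l,d\rangle,\quad \mathrm{CW}=\langle u,r,d,l\rangle,\quad \mathrm{Switch}=\langle r,u,d,l\rangle,\quad \mathrm{Idle}=\langle u,r,l,d\rangle .$$

**Lemma 1.**

(a) *Let the robots form a diagram $\lambda$ at SW. After $\langle u,r\rangle$, the robots and the obstacle form a diagram at NE, namely $\lambda$ with one cell added to its first non-full row. After $\langle r,u\rangle$, the same holds for the first non-full column.*

(b) *Let the robots and the obstacle form a diagram $\nu$ at NE. After $\langle d,l\rangle$, the robots form a diagram at SW, namely $\nu$ with one cell removed from its last nonempty row. After $\langle l,d\rangle$, the same holds for the last nonempty column.*

(c) *A sequence of $L$ moves that leads from a diagram at SW to a diagram at SW has the same effect on every robot as some sequence of at most $L+1$ rounds.*

*Proof.* (a) If $\lambda$ has $k$ full rows, the rightmost column of the box contains $k$ robots. After $u$, these robots and the obstacle occupy rows $1,\dots,k+1$ from the top. Counting the obstacle, row $k+1$ has gained a cell and all other row counts are unchanged. The move $r$ packs the rows. The second claim is symmetric.

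(b) After $d$, the column heights are $\nu'_1-1,\nu'_2,\dots$. So only row $\nu'_1$ has lost a cell, and $l$ packs the rows. The second claim is again symmetric.

(c) Append $\langle l,d\rangle$, and insert the opposite move before every move that does not change the frame. The effect is unchanged. The frame now makes a closed walk of at most $2L+4$ steps on the four corners. Cut this walk at its visits to SW.

A piece that avoids NE is $\langle u,d\rangle$ or $\langle r,l\rangle$ and has no effect. Any other piece is a round with detours $\langle l,r\rangle$ or $\langle d,u\rangle$ inserted at NE. By (a), these detours have no effect. ∎

### B. Designing a Swarm for Two Permutations

Products of permutations are compositions, so the rightmost factor acts first. A *register* is a set $V\times\mathbb Z_\ell$, with $|V|$ even and $\ell\ge2$, together with permutations $f_0,\dots,f_{\ell-1}$ of $V$ satisfying $f_0f_1\cdots f_{\ell-1}=\mathrm{id}$. On a disjoint union $\Omega$ of registers, define

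$$\sigma(v,j)=(v,j+2),\qquad \pi(v,j)=(f_j(v),j).$$

**Theorem 2.** *Given a disjoint union $\Omega$ of registers with $n$ elements, one can construct in polynomial time a side length $S=O(n^2)$, a diagram $\Lambda$ at SW, and an identification of $\Omega$ with a set of cells of $\Lambda$, such that:*

(i) *Two sequences $A$ and $B$, of 20 and 44 moves, restore the shape $\Lambda$ and act on $\Omega$ as $\sigma$ and $\pi$, respectively.*

(ii) *Every sequence of $L$ moves that restores the shape $\Lambda$ at SW acts on $\Omega$ as a product of at most $L+1$ factors, each equal to $\sigma$ or $\pi$.*

(iii) *The permutation that $A$ induces on $\Lambda\setminus\Omega$ has order at most $S^c$, for an absolute constant $c$.*

The proof occupies the rest of this section. Robots that start in $\Omega$ are called *data robots*.

Call each set $\{v\}\times\mathbb Z_\ell$ a *block*. Every register has an even number of blocks, so we can order all $m$ blocks such that their sizes satisfy $\ell_k=\ell_{m+1-k}$. Number the elements of $\Omega$ from $1$ to $n$, block by block, in the order $j=0,\dots,\ell-1$ within each block.

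Define a permutation $\rho$ of $\{0,\dots,n\}$ by $\rho(0)=0$ and $\rho(v,j)=(f_0\cdots f_j(v),j)$. Then

$$\rho(i)=\rho(\pi(i)-1)+1\qquad(1\le i\le n).\tag{1}$$

Indeed, for $i=(v,j)$ with $j\ge1$, both sides are $(f_0\cdots f_j(v),j)$. For $j=0$, the number $\pi(i)-1$ is zero or the last element of a block. It is therefore fixed by $\rho$, and both sides equal $\pi(i)$.

Put

$$D=n+1,\quad M=100D^2,\quad w=24M,\quad h=30M,\quad S=h+2,$$

and, for $0\le k\le m$,

$$X_k=12M+4+5(m/2-k),\qquad Y_k=20M+1+\ell_1+\dots+\ell_k .$$

The *core* $\mu$ is the union of the rectangles $[1,X]\times[1,Y]$ over the following *corners* $(X,Y)$. Here $j$ runs from $0$ to $n$, and $k$ from $0$ to $m$.

| Site | $X$ | $Y$ |
|---|---|---|
| (24, 1) | $24M$ | $M$ |
| (20, 2) | $20M-5-Dj$ | $2M+j$ |
| (17, 3) | $17M-1-Dj-\rho(j)$ | $3M+j$ |
| (15, 4) | $15M-5-\rho(j)$ | $4M+\rho(j)$ |
| (14, 5) | $14M-Dj$ | $5M-1+2j$ |
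| (13, 9) | $13M+2$ | $9M$ |
| (13, 18) | $13M$ | $18M$ |
| (12, 20) | $X_k$ | $Y_k$ |
| (6, 24) | $6M$ | $24M$ |
| (5, 25) | $5M-1-2\rho(j)$ | $25M+D\rho(j)$ |
| (3, 28) | $3M-\rho(j)$ | $28M-1+j+D\rho(j)$ |
| (2, 29) | $2M-\rho(j)$ | $29M-1+(D+1)\rho(j)$ |
| (1, 30) | $M$ | $30M$ |

A corner at site $(a,b)$ differs from $(aM,bM)$ by at most $M/20$ in each coordinate. Since $D>n$, the coordinate $X$ strictly decreases as $Y$ increases, both within each site and between sites, and no two corners share a coordinate. Thus, for each corner $(X,Y)$, row $Y$ has length $X$ and column $X$ has height $Y$. In general, row $y$ takes its length from the lowest corner with $Y\ge y$, and column $x$ takes its height from the highest corner with $X\ge x$.

For $p\ge q\ge0$ with $s=p+q\le8$, the *state* $(p,q)$ is the diagram obtained from $\mu$ by adding $p$ cells in row $h+1$, $q$ cells in row $h+2$, and $8-s$ cells at the end of row 1. We call $s$ the *size* of the state. Let $\Lambda$ be the state $(3,1)$, and identify $i\in\Omega$ with the cell

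$$P_4(i)=(3,\;10M+1-i).$$

### C. Shapes That Can Be Restored

A controller can wear the core away, but cannot rebuild it. Let $R=[1,w]\times[1,h]$, and call a diagram *intact* if its intersection with $R$ is $\mu$.

**Lemma 3.** *If a round with $|\mu|+8$ robots ends in an intact diagram, then it starts in an intact diagram.*

*Proof.* We go backward through the two steps of Lemma 1.

Suppose that removing a cell $z$ from the last row of $\nu$ leaves an intact diagram. If $z\in R$, then $z\notin\mu$. Since $\nu$ has at least $h$ rows, $z=(M+1,h)$. The cell $(M+1,h-1)\in R\setminus\mu$ then remains in the diagram, a contradiction. So $z\notin R$, and $\nu$ is intact. For the last column, use the cells $(w,M+1)$ and $(w-1,M+1)$ in the same way.

Next suppose that adding a cell $z$ to the first non-full row of $\lambda$ gives an intact diagram $\nu$. Every full row has a cell outside $R$, and $\nu$ has only nine such cells. So $z$ lies in one of the first ten rows. The first $M$ rows of $\mu$ have equal length. If $z\in R$, the cell above $z$ therefore belongs to $\mu$, and hence to $\lambda$. This is impossible because $z\notin\lambda$. So $z\notin R$, and $\lambda$ is intact. The argument for columns is the same. ∎

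In a state $(p,q)$, no row is full, and exactly $q$ columns are full. Lemma 1 gives the following transitions.

- CCW leads to $(p,q+1)$ if $q<p$, and to $(p+1,p)$ if $q=p$. At size 8 it damages the core instead.
- CW leads to $(p,q-1)$ if $q>0$, and to $(p-1,0)$ if $q=0$. At size 0 it damages the core instead.
- Switch leads from $(p,p)$ to $(p+1,p-1)$ if $p\ge1$, and preserves all other states.
- Idle preserves every state.

By Lemma 3, a sequence of rounds from $\Lambda$ to $\Lambda$ visits only states. These satisfy $q\le4$. They also satisfy $p\le5$, because $p$ increases only when $p=q$.

**Lemma 4.** *Consider a round that leads from a state to a state.*

(a) *Switch and Idle return every robot in rows $1,\dots,h$ to its cell.*

(b) *For CCW or CW, let $\nu$ be the state of larger size, with one more cell in row 1. If a robot has $y\le h$ before a move of the round, then that move acts on it as the reflection*

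$$x\mapsto\nu_y+1-x\ \ \text{(horizontal move)},\qquad y\mapsto\nu'_x+1-y\ \ \text{(vertical move)}.$$

*Proof.* (a) Switch is equivalent to $\langle r,d,l\rangle$, in which $d$ changes nothing in rows $1,\dots,h$. Idle is equivalent to $\langle u,l,d\rangle$, in which $l$ changes nothing.

(b) The diagram at NE is $\nu$. In every frame, the occupied cells with $y\le h$ form a diagram, where the obstacle is counted at NE only. A move preserves the order of the robots in each line. So the robot's old and new coordinates add up to one more than the number of occupied cells in its line, with the obstacle counted if the move starts or ends at NE.

For moves that start or end at NE, this number is given by $\nu$. For a move between SW and NW, the diagram at SW lacks only the last column of $\nu$. For a move between SW and SE, it differs from $\nu$ only above row $h$. Neither difference concerns the robot's line. ∎

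Note that $\nu_1=w+9-s$, where $s$ is the larger size.

### D. Following the Data Robots

For a state $(p,q)$, let $\alpha=1$ if $p\ge3$ and $\beta=1$ if $p=5$; otherwise these bits are 0. The data robots will meet columns $1,\dots,5$ only in the following cases.

| Larger size | 2 | 3 | 4 | 5 or 8 |
|---|---|---|---|---|
| Column | 3 | 1 | 3 | 5 |
| Height | $h$ | $h+2-\alpha$ | $h+\alpha$ | $h+\beta$ |

Every other line they meet has the same length in all states of a given size. All paths below follow from Lemma 4(b) and the list of corners.

*1) Sizes above four.* Apply four CCW rounds to $P_4(i)$, using the reflections for a fixed value of $\beta$. Write $j=i-\beta$. The table shows the coordinate produced by each move.

| To size | $r$: new $x$ | $u$: new $y$ | $l$: new $x$ | $d$: new $y$ |
|---|---|---|---|---|
| 5 | $13M-2$ | $8M+i$ | $5$ | $22M+1-j$ |
| 6 | $6M-4$ | $2M+j$ | $14M-Dj$ | $3M+j$ |
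| 7 | $3M-\rho(j)$ | $25M+D\rho(j)$ | $2M-\rho(j)$ | $4M+\rho(j)$ |
| 8 | $13M-4$ | $14M+1-\rho(j)$ | $5$ | $16M+\rho(j)+\beta$ |

Let $P_s^\beta(i)$ be the cell reached at size $s$. The last entry and (1) give

$$P_8^0(i)=P_8^1(\pi(i)).\tag{2}$$

*2) Sizes below four.* Now apply two CW rounds to $P_4(i)$, for a fixed value of $\alpha$. Let $P_3^\alpha(i)$ and $P_2^\alpha(i)$ be the cells reached. The first move leads to $(3,20M+i+\alpha)$, whose row lies in $[Y_0,Y_m]$.

For any $y\in[Y_0,Y_m]$, take the least $k$ with $y\le Y_k$, and put $\delta=Y_k+1-y$. Let $k'=m-k$ if $\delta=1$, and $k'=m+1-k$ otherwise. Put $\zeta(y)=Y_{k'}+1-\delta$. The next five moves act as

$$(3,y)\to(X_k-2,y)\to(X_k-2,\delta)\to(X_{k'},\delta)\to(X_{k'},\zeta(y))\to(1,\zeta(y)).\tag{3}$$

In the middle step, row $\delta$ has length $w+5$ if $\delta=1$ and length $w$ otherwise. This matches $X_k+X_{m-k}=w+8$ and $X_k+X_{m+1-k}=w+3$. In the last step, row $\zeta(y)$ has length $X_{k'}$, because either $\delta=1$ or $\delta\le\ell_k=\ell_{k'}$.

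Suppose that $i=(v,j)$ lies in block $k$, so that $20M+i=Y_{k-1}+j$. By definition,

$$\zeta(Y_{k-1}+t)=Y_{m-k}+\begin{cases}\ell_k,&t=0,\\ t,&0<t<\ell_k,\\ 0,&t=\ell_k.\end{cases}$$

Hence $\zeta(20M+i+\alpha)+\alpha=Y_{m-k}+[j+2\alpha]$, where $[\cdot]$ denotes the residue modulo $\ell_k$ in $\{1,\dots,\ell_k\}$. The last two moves give

$$P_2^\alpha(i)=\bigl(13M,\;h+3-Y_{m-k}-[j+2\alpha]\bigr),$$

and therefore

$$P_2^1(i)=P_2^0(\sigma(i)).\tag{4}$$

Put $P_2=P_2^0$, and write $P_2(i)=(13M,10M+3-i')$, where $2\le i'\le n+1$. One more CW round produces the coordinates $8M-2+i'$, $3$, $22M+3-i'$, and $6M-2$. The round after that uses column $6M-2$ and a column near $14M$. Neither round depends on the state, and we call the resulting cells $P_1(i)$ and $P_0(i)$.

*Proof of Theorem 2(i) and (ii).* In a state of size $s$, say that a robot has *index* $i$ if it occupies

- $P_s(i)$, for $s\in\{0,1,2,4\}$;
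- $P_3^\alpha(i)$, for $s=3$;
- $P_s^\beta(i)$, for $s\ge5$.

The bit $\alpha$ does not change in transitions between sizes 3 and 4. The bit $\beta$ does not change in CW or CCW transitions among sizes 5 to 8. So, by the definition of these cells, every CW or CCW transition preserves indices, except $(3,0)\to(2,0)$. By (4), this transition applies $\sigma$ to the indices. No round leads from $(2,0)$ to $(3,0)$.

Switch and Idle leave the data robots in their cells. They preserve indices, except for $(4,4)\to(5,3)$, which applies $\pi$ by (2). Together with Lemmas 1(c) and 3, this proves (ii).

For (i), let $A$ consist of two CW rounds, two CCW rounds, and Switch:

$$(3,1)\to(3,0)\to(2,0)\to(2,1)\to(2,2)\to(3,1).$$

Let $B$ consist of four CCW rounds to $(4,4)$, Switch to $(5,3)$, five CW rounds to $(3,0)$, and one CCW round to $(3,1)$. Then $A$ acts on $\Omega$ as $\sigma$, and $B$ acts as $\pi$. ∎

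### E. Following the Other Robots

When labels are distinct, the target must specify a position for every robot. Part (iii) makes this possible. Its proof uses a standard observation about interval exchanges.

**Lemma 5.** *Let $g$ permute a set of $N$ integers that is partitioned into $k$ intervals, on each of which $g$ has the form $z\mapsto\pm z+\mathrm{const}$. Then $g$ has order at most $2N^{2k}$.*

*Proof.* On a given cycle, choose a point $z$ whose distance $\delta$ to an endpoint $z'$ of its interval is smallest. By induction, every power of $g$ maps $[z-\delta,z+\delta]$ isometrically. If the cycle of $z'$ has length $t$, then $g^t(z)$ and $g^{2t}(z)$ both lie in $\{z,2z'-z\}$. Injectivity gives $g^{2t}(z)=z$. So the order of $g$ divides twice the product of the cycle lengths of the endpoints. ∎

*Proof of Theorem 2(iii).* Call a robot *exceptional* if it has $y>h$ at some time during $A$. There are $O(1)$ such robots.

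The other robots undergo eight reflections in the two CW rounds, which we call the *outward half*. Number the vertical reflections $t=1,\dots,4$. The two CCW rounds, the *return half*, apply the same reflections in reverse order, except in certain *critical* columns whose heights differ. These are columns 2 and 3 for $t=1,2$, and columns 1 and 3 for $t=3,4$. A robot has a *hit* $(t,x)$ if it lies in the critical column $x$ at vertical move $t$. A non-exceptional robot without hits is fixed by $A$.

A *link* is a path in rows $y\le h$ from just after one hit to just before the next hit in the same half. It passes through at most three rows. The links of the return half are the reversed links of the outward half. The *type* of a link consists of its two hits and the lengths of its rows.

The type determines every column on the link, and the rows of any given length form an interval. So the starting rows of the links of one type form an interval, on which the final row is $\pm y+\mathrm{const}$. The $n+1$ paths (3) and their reverses are links, which we call *staircase links*. Their rows form the interval $[Y_0,Y_m]$ at either end.

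*Claim: the other links have $O(1)$ types.*

Call a row length *major* if it is a length of row 1, or the $X$-coordinate of the lowest corner of a site. There are $O(1)$ major lengths. A link from column $x$ to column $x'$ through three rows, of lengths $L_1,L_2,L_3$, satisfies

$$L_1-L_2+L_3=x+x'-1.\tag{5}$$

So only $O(1)$ types have both their first and their last length major.

Otherwise, reversing the link if necessary, its first row lies between two corners of one site $(a,b)$, with $a\in\{20,17,15,14,12,5,3,2\}$. The robot moves to one of the last three cells of that row. The height of this column comes from the same site, so the next row is below $M$ and has length between $w$ and $w+6$. The next column is then within $M/10$ of $(24-a)M$.

Neither of these two columns is critical. So there is a third row, and its length is within $M/5$ of $(24-a)M$. By the list of sites, this forces $a=12$.

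Thus $L_1$ and $L_3$ are among the $X_k$, and $L_2\in\{w,w+5\}$. Equation (5) gives $x+x'\equiv4\pmod5$. The link therefore joins column 3 at $t=1$ to column 1 at $t=4$. One of its ends lies in $[Y_0,Y_m]$, so it is a staircase link. This proves the claim.

In each half, the data robots use $n$ of the $n+1$ staircase links. Hence at most two other robots use one. Declare these exceptional too.

Name each robot that has a hit in the outward half by $(t,x,y)$, where $(t,x)$ is its first hit and $y$ is its row just before that hit. Place the names on the integer line so that consecutive values of $y$ stay consecutive. Give any unnamed exceptional robots additional names.

Classify the named robots that are neither data nor exceptional by their first hit and by the types of their links in both halves. There are $O(1)$ classes. Membership in a class is given by $O(1)$ conditions on rows of the form $\pm y+\mathrm{const}$:

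- using a link of a given type means that such a row lies in an interval;
- having no link before the first hit, or after the last hit of a half, means that such a row avoids $O(1)$ intervals.

After the exceptional robots are removed, each class is thus a union of $O(1)$ intervals of names.

After its last hit in the return half, a robot retraces the outward path of the robot that started in its final cell. So on each class, $A$ acts as $(t,x,y)\mapsto(t',x',\pm y+\mathrm{const})$, with $t'$ and $x'$ fixed. Treat each exceptional robot as an interval of its own. All remaining robots outside $\Omega$ are fixed, so Lemma 5 bounds the order by $S^{O(1)}$. ∎

## IV. Complexity

We use the following theorem of Jerrum [4]. *Given permutations $g_1,g_2$, a permutation $\theta$ in the group they generate, and an integer $K\ge1$ in binary, it is PSPACE-complete to decide whether $\theta$ is a product of at most $K$ factors from $\{g_1,g_2\}$.*

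We first convert this problem into one in which the number of uses of each generator is known in advance.

**Lemma 6.** *From an instance of Jerrum's problem one can compute, in polynomial time, a set $V$ of even size, a subset $\Delta\subseteq V$, a permutation $\theta^*$ of $V$, and twelve letters $a_i,b_i,\bar a_i,\bar b_i$ $(i=0,1,2)$ acting as permutations of $V$, such that:*

(a) *$a_i^2\bar a_i^2=b_i^2\bar b_i^2=\mathrm{id}$.*

(b) *For a yes-instance, $\theta^*$ is the product of a word that contains each letter exactly $K$ times. For every instance, this holds with $K$ replaced by any sufficiently large $K'\equiv K\pmod{|V|!}$.*

(c) *If a word with at most $12K$ letters maps $\Delta$ onto $\theta^*(\Delta)$, then the instance is a yes-instance.*

*Proof.* Using cycles of distinct prime lengths, choose a permutation $\omega$ of order greater than $3K$ on a new set of polynomial size. On the disjoint union $U$ of the two domains, put $\hat g_0=(\mathrm{id},\omega)$, $\hat g_1=(g_1,\omega)$, and $\hat g_2=(g_2,\omega)$.

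The *main component* consists of two copies of $U$. Let $a_i$ act as $\hat g_i$ on the first copy and trivially on the second. Let $b_i$ exchange the copies through a bijection that conjugates $\hat g_i^{-1}$ to $\hat g_i$. On this component put $\bar a_i=a_i^{-1}$ and $\bar b_i=b_i^{-1}$. Then, on both copies,

$$a_ib_i\bar a_i\bar b_i=\hat g_i,\qquad a_i\bar a_ib_i\bar b_i=\mathrm{id}.\tag{6}$$

Let $\theta^*$ act as $(\theta,\omega^K)$ on both copies.

List the letters as $a_0,b_0,\bar a_0,\bar b_0,a_1,\dots,\bar b_2$. A *lap* is this word with any of the three pairs $b_i,\bar a_i$ interchanged. For every other pair of letters $\xi,\eta$, with $\xi$ listed first, add a component that is a disjoint union of sets $\mathbb Z_p$, for odd primes $p$ whose product exceeds $14K$. On it, $\xi$ and $\eta$ act as $z\mapsto-z$ and $z\mapsto1-z$, the other letters act trivially, and $\theta^*$ acts as $(\xi\eta)^K$.

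Let $V_0$ be the union of all components. Put $V=V_0\times V_0\times\{1,2\}$, with all permutations acting on the first coordinate, and let $\Delta=\{(v,v,1):v\in V_0\}$. The image of $\Delta$ determines the permutation of $V_0$. Part (a) holds on every component.

For (b), pad a word for $\theta$ with identities to length $K$, or $K'$. This gives a word in the $\hat g_i$. Replace each factor by the lap that produces it according to (6).

For (c), the given word has product $\theta^*$. Consider its subword on a pair $\xi,\eta$ that has a component. These letters act there as involutions whose product has order greater than $14K$. So the subword must reduce to $(\xi\eta)^K$ by canceling squares.

Every letter therefore occurs at least $K$ times, and hence exactly $K$ times. Each such pair then alternates, starting with $\xi$. Both $a_0$ and $\bar b_2$ are paired with every other letter, so the word consists of $K$ laps. By (6), $(\theta,\omega^K)$ is a product of at most $3K$ factors $\hat g_i$. The order of $\omega$ forces exactly $K$ factors, so the instance is a yes-instance. ∎

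We can now prove the main result.

**Theorem 8.** ***OneObstacle** is PSPACE-complete, both with distinct labels and with two colors. Moreover, there is an $\varepsilon>0$ such that, in both variants, it is PSPACE-hard to distinguish instances solvable in at most $L$ moves from solvable instances that need more than $2^{N^\varepsilon}L$ moves.*

*Proof.* A nondeterministic machine can guess the moves while storing only a configuration and a counter. By Savitch's theorem [11], the problem is in PSPACE.

For hardness, take an instance of Jerrum's problem of length $I$, so that $K<2^I$, and apply Lemma 6. We may assume that $I$ exceeds any fixed constant.

*Registers.* For each of the first $I$ primes $\ell>2^{25}$, take a register $V\times\mathbb Z_\ell$. Let its 24 permutations $f_2,f_4,f_8,\dots,f_{2^{24}}$ be

$$a_0,a_0,\bar a_0,\bar a_0,b_0,b_0,\bar b_0,\bar b_0,a_1,a_1,\dots,\bar b_2,\bar b_2,$$

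and let all other $f_j$ be the identity. Their product is the identity by Lemma 6(a).

Add a *clock* register with $\ell=2$, $f_0=\gamma$, and $f_1=\gamma^{-1}$, where $\gamma$ has two cycles of each of the first $I^2$ prime lengths. The order of $\gamma$ is at least $2^{I^2}$, and $\sigma$ acts trivially on the clock. In any register, *layer* $j$ is the set of elements with second coordinate $j$.

Apply Theorem 2. The initial configuration has shape $\Lambda$, with $N\le S^2\le I^{c'}$ for an absolute constant $c'$. We also write $A$ and $B$ for the permutations of $\Lambda$ that these sequences induce. Both can be computed by simulation.

*Isolating one register.* Compute the order $e$ of $A$ on $\Lambda\setminus\Omega$. By Theorem 2(iii), $e\le S^c<2^I$. So one of our $I$ primes, say $\ell$, does not divide $e$. Call its register the *working register*.

Let $E$ be the product of $e$ and the other $I-1$ primes. Then $A^E$ fixes every cell outside the working register, and shifts the layers of that register by $2E\not\equiv0\pmod\ell$. Let $T$ shift these layers by one and fix all other cells. Every power of $T$ is achieved by fewer than $\ell E$ repetitions of $A$.

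*The target.* For each letter $\xi$, let $j_\xi$ be the first of its two indices among $2,4,\dots,2^{24}$, and put

$$G_\xi=T^{-j_\xi}BT^{j_\xi}.$$

Outside the working register, $G_\xi$ equals $B$. On layer $j$ of the working register, it acts as $f_{j+j_\xi}$. In particular, it acts as $\xi$ on layer 0.

The differences $2^a-2^b$, for distinct $a,b\in\{1,\dots,24\}$, are distinct modulo $\ell$. So every other layer is moved by at most one of the $G_\xi$. It follows that the twelve permutations $G_\xi$ commute outside layer 0 of the working register.

Let $\Theta$ act as $\theta^*$ on that layer, and as $(\prod_\xi G_\xi)^K$ on the rest of $\Lambda$. It can be computed in polynomial time by repeated squaring. The target is obtained by applying $\Theta$ to the initial configuration, and the bound is

$$L=12K(44+40\ell E)=2^{O(I\log I)}.$$

In the two-color variant, the red robots are those in $\Delta\times\{0\}$ in the working register, together with one robot from each cycle of $\gamma$ in layer 0 of the clock. All other robots are blue. A solution for distinct labels is also a solution for these colors. It therefore suffices to construct solutions for distinct labels and to prove the lower bound for two colors.

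*Constructing solutions.* For a yes-instance, take the word from Lemma 6(b) and replace each letter $\xi$ by $G_\xi$. The product is $\Theta$, and it takes at most $L$ moves. For an arbitrary instance, do the same with a large $K'\equiv K\pmod{N!}$. The product is again $\Theta$, so the target is always reachable.

*The lower bound.* Suppose that the two-color instance has a solution with fewer than $2^{I^2}-1$ moves. By Theorem 2(ii), it acts on $\Omega$ as a product of factors $\sigma$ and $\pi$, in which $\pi$ occurs $t<2^{I^2}$ times.

The red robots in the clock force $t\equiv12K$ modulo the order of $\gamma$. Hence $t=12K$. The red robots in the working register always share a layer, and each factor $\pi$ applies one letter or the identity to their first coordinates. So a word of at most $12K$ letters maps $\Delta$ onto $\theta^*(\Delta)$. By Lemma 6(c), we started from a yes-instance.

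A no-instance thus needs at least $2^{I^2}-1>2^IL$ moves. With $\varepsilon=1/c'$ we have $2^I\ge2^{N^\varepsilon}$, which completes the proof. ∎

The obstacle cannot be removed unless P = PSPACE. This follows from the cyclic structure described in [9], and we include the short argument.

**Proposition 9.** *In a rectangular box without obstacles, with arbitrary labels, one can decide in polynomial time whether the target is reachable and, if so, compute the minimum number of moves.*

*Proof.* A shortest sequence alternates between horizontal and vertical moves. After two moves, the robots form a diagram in a corner. Each later move either does nothing or carries the diagram to an adjacent corner. So a shortest sequence continues around the box in one direction. It consists of a prefix of at most five moves, followed by some number $k\ge0$ of full turns.

Try every prefix and both directions. A full turn applies a fixed permutation to the diagram. On each cycle of this permutation, the values of $k$ that give the correct labels form either the empty set or one residue class, which can be found by trying all shifts. The Chinese remainder theorem, for moduli that need not be coprime, gives the least common solution or shows that there is none. ∎

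## V. Conclusions

For labeled unit robots in a square box, optimal global control takes polynomial time without obstacles and is PSPACE-complete when one corner cell is blocked. Hardness persists with two colors, with a reachable target, and with an approximation factor of $2^{N^\varepsilon}$.

Several questions remain. We do not know how hard it is to decide whether a target is reachable at all in this workspace, or to find shortest sequences for robots of a single color. Our analysis also depends on the obstacle being in a corner. A single obstacle in the interior moves cells of the outline by a different rule and would need a different construction.

## References

[1] A. Becker, E. D. Demaine, S. P. Fekete, and J. McLurkin, "Particle computation: Designing worlds to control robot swarms with only global signals," *ICRA*, 2014. arXiv:1402.3749.

[2] A. Becker, E. D. Demaine, S. P. Fekete, G. Habibi, and J. McLurkin, "Reconfiguring massive particle swarms with limited, global control," *ALGOSENSORS*, 2013.

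[3] A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, and R. Morris-Wright, "Particle computation: Complexity, algorithms, and logic," *Natural Computing*, vol. 18, 2019. arXiv:1712.01197.

[4] M. R. Jerrum, "The complexity of finding minimum-length generator sequences," *Theoretical Computer Science*, vol. 36, pp. 265–289, 1985.

[5] J. Balanza-Martinez et al., "Hierarchical shape construction and complexity for slidable polyominoes under uniform external forces," *SODA*, 2020.

[6] S. P. Fekete, J. Friemel, P. Kramer, J.-M. Reinhardt, C. Rieck, and C. Scheffer, "Tilt automata: Gathering particles with uniform external control," arXiv:2603.02796, 2026.

[7] S. P. Fekete, J. Friemel, J.-M. Reinhardt, and C. Scheffer, "Reconfiguration of externally controlled particles in simple, constructible domains," arXiv:2611.37557, 2026.

[8] J. Balanza-Martinez et al., "Full tilt: Universal constructors for general shapes with uniform external forces," arXiv:1907.06741, 2019.

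[9] H. A. Akitaya, E. D. Demaine, J. S. Ku, J. Lynch, M. Paterson, and C. D. Tóth, "2048 without merging," *CCCG*, 2020.

[10] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *Journal of Computer and System Sciences*, vol. 38, pp. 150–164, 1989.

[11] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences*, vol. 4, pp. 177–192, 1970.
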